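# Pick-to-Learn without Identical Distributions: Exact Certificates for Independent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Pick-to-Learn with early stopping (Marks and Paccagnan, 2025) bounds the risk of an arbitrary learner through one number $K$, the count of examples that are either picked or mispredicted. This bound and its later refinements assume identically distributed data, which excludes fixed designs and data pooled from several sources. We remove that assumption. First, we prove that every certificate in $K$ that is valid for i.i.d. data extends, at the same confidence, to arbitrary independent data. It holds unchanged for the average risk over the sources of the uncompressed examples, and it holds simultaneously for all mixtures of the sources after an observable correction. The worst-case failure probability is determined exactly and does not depend on the number of sources. Second, we show that the original bound is false for the pooled risk, and we characterise all of its valid replacements. Third, we find the optimal leading term when picks and mispredictions are counted separately: to first order a pick costs $2/N$ and a misprediction costs $1/N$. Applications include greedy Gaussian process approximations on arbitrary designs and classification under label shift.

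## 1 INTRODUCTION

A learned model can be trusted only as far as its error on new data can be bounded. A held-out test set gives such a bound, but consumes data that could have been used for training. Sample compression (Littlestone and Warmuth, 1986) avoids this cost by treating the examples that did not influence the model as evidence of its quality. The resulting bounds are especially strong for stable, or preferent, compressions (Hanneke and Kontorovich, 2021; Campi and Garatti, 2023).

The Pick-to-Learn (P2L) meta-algorithm of Paccagnan et al. (2023) builds such a compression around any learner. Marks and Paccagnan (2025) added early stopping (P2L-ES). Their main theorem bounds the risk through the number $K$ of examples that are picked or remain inappropriate at termination.

The theory for i.i.d. data has since advanced considerably. Paccagnan et al. (2025) give a more general P2L framework with a smaller bound, and Paccagnan and Tirlea (2026) prove that the underlying compression bound is tight. Garatti and Campi (2026) obtain a margin of order $N^{-1/2}$ above $K/N$. Calafiore (2026) finds, for a broad class of decision rules, the exact worst-case failure probability of every nondecreasing certificate. Xu et al. (2026) allow the distribution to change at deployment.

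All of these results require the training examples to share one law. That requirement fails when data come from several hospitals or simulators, when sampling is stratified, and when a Gaussian process (GP) is fitted to measurements at prescribed inputs. For a fixed hypothesis, Hoeffding (1956) showed that identical distributions give the heaviest tails for the error count, and PAC-Bayes bounds also extend to independent data (Catoni, 2007). P2L is different, because the learner can decide from its earlier picks on which sources to concentrate its errors. As we show, the bound can then fail with probability tending to one.

In this paper we determine what replaces it. First, we prove an exact certificate for arbitrary independent data (Theorem 1). With one source it reduces to the optimal i.i.d. certificate, and so contains the theorem of Marks and Paccagnan. With any number of sources, even one per example, it keeps the same risk levels and the same confidence. Second, we prove that the certificate is sharp and deduce all valid bounds in $K$ on the pooled risk (Proposition 2). Third, we show that to first order heterogeneity raises the cost of picks only, and we identify the optimal leading term (Theorem 2 and Proposition 3). We close with applications to GPs and label shift.

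## 2 BACKGROUND

We first recall the algorithm and then the certificates known for i.i.d. data.

### 2.1 Pick-to-Learn with Early Stopping

Let $D=\{z_1,\dots,z_N\}$ be a multiset of examples in a measurable space $\mathcal Z$. A *configuration* consists of a learner $L$, an initial hypothesis $h_0=L(\emptyset)$, a budget $M\ge1$, and a total order $\le_h$ on $\mathcal Z\cup\{\mathtt{Stop}\}$ for each hypothesis $h$. It is fixed before the data are drawn. An example $z$ is *inappropriate* for $h$ if $\mathtt{Stop}\le_h z$. We assume that the relation $z\le_{L(T)}z'$ is jointly measurable in $(T,z,z')$. A hypothesis may be a predictive posterior, and $L$ may depend on the order of its input.

P2L-ES starts from $T=\emptyset$ and $h=h_0$ and performs at most $M$ rounds. In each round it finds the $\le_h$-largest element of $(D\setminus T)\cup\{\mathtt{Stop}\}$, ranking equal examples by index. If this element is $\mathtt{Stop}$, the run ends. Otherwise the element is appended to $T$ and $h$ becomes $L(T)$.

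For the output $(h,T)$, let $V$ be the number of unpicked examples that are inappropriate for $h$, and put

$$K=|T|+V,\qquad B=\{i:\ z_i\text{ is unpicked and appropriate for }h\}.$$

We call the $N-K$ examples indexed by $B$ *uncompressed*.

### 2.2 Certificates for I.I.D. Data

Suppose the examples are i.i.d., and let $R(h)$ be the probability that a new one is inappropriate. Theorem 1 of Marks and Paccagnan (2025) states that, for $\delta\in(0,1)$,

$$\mathbb P\{R(h)\le\bar\varepsilon(K,\delta)\}\ge1-\delta. \tag{1}$$

Here $\bar\varepsilon(N,\delta)=1$, and for $k<N$ the value $\bar\varepsilon(k,\delta)$ is the root in $[k/N,1)$ of

$$\frac{\delta}{2N}\sum_{j=k}^{N-1}\frac{\binom jk}{\binom Nk}(1-\varepsilon)^{j-N}+\frac{\delta}{6N}\sum_{j=N+1}^{4N}\frac{\binom jk}{\binom Nk}(1-\varepsilon)^{j-N}=1. \tag{2}$$

More generally, call $\varepsilon=(\varepsilon_0,\dots,\varepsilon_N)\in[0,1]^{N+1}$ with $\varepsilon_N=1$ a sequence of *levels*. Let $U_{(1)}<\dots<U_{(N)}$ be the order statistics of $N$ independent uniform variables on $[0,1]$, and define

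$$\beta(\varepsilon)=\mathbb P\{U_{(k+1)}>\varepsilon_k\text{ for some }0\le k<N\}. \tag{3}$$

For nondecreasing levels and i.i.d. data, Calafiore (2026, Theorem 1) shows that $\beta(\varepsilon)$ is the exact worst-case failure probability over ordered (LP-type) decision rules. He also gives a recursion for computing it.

Three familiar choices of levels are the following. The stated bounds on $\beta$ are checked in Appendix A.

1. The levels $\bar\varepsilon(k,\delta)$ of (1) have $\beta\le\delta/(2-\delta)<\delta$.
2. The levels used by Paccagnan et al. (2025), which solve $\frac\delta N\sum_{j=k}^{N-1}\binom jk\binom Nk^{-1}(1-\varepsilon)^{j-N}=1$, have $\beta\le\delta$.
3. The levels $\min\{1,\,k/N+\sqrt{\log(1/\delta)/(2N)}\}$ have $\beta\le\delta$ when $\delta\le1/2$.

## 3 MULTI-SOURCE P2L

We now assume only independence. We first show that (1) does not survive this change, and then give the certificate that does.

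### 3.1 Dropping Identical Distribution

Let $P_1,\dots,P_G$ be unknown laws on $\mathcal Z$, called *sources*. The examples are independent with $z_i\sim P_{g(i)}$, for a fixed assignment $g$. The case $G=1$ is the i.i.d. setting, while $G=N$ with $g(i)=i$ covers all independent data. For a probability vector $\pi$ on the sources, define

$$R_s(h)=P_s\{z:\mathtt{Stop}\le_h z\},\qquad R_\pi(h)=\sum_{s=1}^G\pi_sR_s(h),\qquad \bar R(h)=\frac1N\sum_{i=1}^NR_{g(i)}(h).$$

The *pooled risk* $\bar R$ is the natural analogue of $R$, but it does not obey (1).

**Proposition 1.** *Fix $\delta\in(0,1)$. For each $N$ there are independent data and a configuration such that $\mathbb P\{\bar R(h)\le\bar\varepsilon(K,\delta)\}\to0$ as $N\to\infty$.*

The example, given in Appendix B.1, is a learner that memorises noisy labels at fixed inputs. The same mechanism produces the factor two in the nearest-neighbour bound of Cover and Hart (1967).

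### 3.2 An Exact Certificate

The evidence for $h$ comes from the uncompressed examples, so it concerns the sources that produced them. For $K<N$, let

$$\hat\pi_s=\frac{|\{i\in B:g(i)=s\}|}{N-K}$$

be their observed source frequencies, and write $\mathrm{KL}(\hat\pi\|\pi)=\sum_s\hat\pi_s\log(\hat\pi_s/\pi_s)$. Our main result is the following.

**Theorem 1.** *Let $z_1,\dots,z_N$ be independent, let $(h,T)$ be the output of P2L-ES, and fix any levels $\varepsilon$. With probability at least $1-\beta(\varepsilon)$,*

$$\prod_{i\in B}\big(1-R_{g(i)}(h)\big)\ \ge\ (1-\varepsilon_K)^{N-K}, \tag{4}$$

*and consequently, for all mixtures $\pi$ simultaneously,*

$$R_\pi(h)\ \le\ 1-(1-\varepsilon_K)\,e^{-\mathrm{KL}(\hat\pi\|\pi)}. \tag{5}$$

*When $K=N$, both statements are read as true.*

Two choices of $\pi$ are of particular interest. Taking $\pi=\hat\pi$ gives

$$\frac1{|B|}\sum_{i\in B}R_{g(i)}(h)\le\varepsilon_K. \tag{6}$$

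For $G=1$ the left-hand side is $R(h)$, so (6) contains (1) and all the refinements in Section 2.2. We claim no novelty for that case.

Taking $\pi$ to be the source frequencies of the whole dataset gives $\hat\pi_s/\pi_s\le N/(N-K)$, and hence

$$\bar R(h)\le\varepsilon_K+(1-\varepsilon_K)\frac KN. \tag{7}$$

With few sources, (5) can be far smaller than (7). For example, take two equally large sources that contribute 2% and 8% of their examples to $K$. The divergence is then below $0.0005$, so the pooled risk is certified within $0.0005$ of the i.i.d. level.

The proof of Theorem 1, in Appendix B.2, has two ingredients.

The first is that P2L cuts regions off the sample space one after another, as in the statistically equivalent blocks of Fraser (1951) and Kemperman (1956). We give each remaining example the inverse of its probability of having escaped the cuts. Any nonnegative function of these weights that is nondecreasing and concave in each coordinate is then a supermartingale. This use of separate concavity is familiar from bi-martingales (Aumann and Hart, 1986).

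The second ingredient, which is the main new step, is a function of this kind that is exact. Elementary symmetric polynomials, as used to merge e-values (Vovk and Wang, 2021; Ming et al., 2026), lead to certificates of Campi–Garatti type, which are loose for general levels (Calafiore, 2026, Section 3.2). We instead use the success probability of an adversary who always raises the smallest weights, and prove that it is separately concave.

Neither the confidence in Theorem 1 nor the extra term in (7) can be improved.

**Proposition 2.** *Fix $N$ and levels $\varepsilon$. Suprema below are over source laws and configurations, including the budget.*

*(i) For every assignment $g$, the supremum of the probability that (5) fails for some $\pi$ is $\beta(\varepsilon)$.*

*(ii) For $g(i)=i$, the supremum of the probability that (7) fails is $\beta(\varepsilon)$.*

*(iii) For $g(i)=i$, a bound $\bar R(h)\le\eta_K$ with $\eta_k<k/N$ for some $k$ fails almost surely on some instance.*

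The proof is in Appendix B.3. By (i) with $G=1$, any levels valid for all configurations under i.i.d. sampling can be used in Theorem 1 at the same confidence.

Parts (ii) and (iii) describe all certificates in $K$ for the pooled risk. A bound $\bar R(h)\le\eta_K$ with $\eta_k\in[0,1]$ has confidence $1-\delta$ for all independent data and all configurations if and only if

$$1-\eta_k=\Big(1-\frac kN\Big)(1-\varepsilon_k)\quad\text{for all }k,\text{ for some levels with }\beta(\varepsilon)\le\delta .$$

## 4 THE PRICE OF A PICK

When $\varepsilon_K\approx K/N$ is small, the bound (7) is about $2K/N$. Under early stopping, however, most of $K$ may consist of unpicked inappropriate examples. These need not be charged twice. Define

$$\Gamma(m,v)=v+2m-\frac{m^2}{N-v}.$$

Since $M\ge1$, we always have $V<N$, so $\Gamma(|T|,V)$ is well defined.

**Theorem 2.** *Let $z_1,\dots,z_N$ be independent, let $\delta\in(0,1)$, and put $\lambda=\log(2/\delta)$. With probability at least $1-\delta$, the output of P2L-ES with budget $M$ satisfies*

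$$N\bar R(h)\le\Gamma(|T|,V)+2\sqrt{M\lambda}+\sqrt{2V\lambda}+\tfrac72\lambda. \tag{8}$$

The proof, in Appendix C.1, controls the regions cut off by the picks separately from the final check for inappropriate examples. The margin involves neither $G$ nor $\log N$. The leading term, including its quadratic correction, is optimal.

**Proposition 3.** *Let $m\ge1$ and $v\ge0$ be integers with $m+v\le N$. There are independent data and a configuration with $M=m$ for which $|T|=m$ and $V=v$ almost surely, and*

$$\mathbb P\{N\bar R(h)\ge\Gamma(m,v)-2\sqrt m\}\ge3/4.$$

The construction is in Appendix C.2.

To see the gain, take $N=10^4$, $M=|T|=100$, $V=400$ and $\delta=0.035$. Theorem 2 certifies a pooled risk below $0.072$. By Proposition 3 with $m=500$ and $v=0$, a certificate that depends only on $K$ and is valid for all budgets cannot report less than $0.093$.

## 5 FIXED-DESIGN GPs AND LABEL SHIFT

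Both theorems can be applied conditionally on any information given which the examples are independent.

### 5.1 Greedy GP Approximations

A greedy subset-of-data GP repeatedly adds the example that maximises a criterion $\Delta(z)$, computed from $z$ and the current posterior. It stops after $M$ additions, or once no remaining value exceeds a threshold $\gamma$. Marks and Paccagnan (2025) observed that this procedure is an instance of P2L-ES, and certified it for i.i.d. data.

**Corollary 1.** *Let the inputs $x_1,\dots,x_N$ be arbitrary, and let the responses be independent given the inputs. Let $r_i$ be the probability that $\Delta(x_i,y_i')>\gamma$ under the final posterior, where $y_i'$ is a fresh draw from the conditional law of $y_i$. Conditionally on the inputs, with probability at least $1-\beta(\varepsilon)$,*

$$\sum_{i\in B}r_i\le|B|\,\varepsilon_K.$$

*Theorem 2 also holds conditionally, with $\bar R=N^{-1}\sum_ir_i$.*

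*Proof.* Condition on the inputs and apply (6) and Theorem 2 with $g(i)=i$. ∎

The inputs may form a grid or a dependent sequence. The noise law may differ at every input, and the GP may be misspecified. The kernel and any preprocessing may also be chosen using all the inputs.

### 5.2 Label Shift

Theorem 1 also adds information when the data are i.i.d.

**Corollary 2.** *Consider i.i.d. classification data with finitely many classes. Let $R_s(h)$ be the risk within class $s$, and let $\hat\pi$ be the class frequencies of the uncompressed examples. With probability at least $1-\beta(\varepsilon)$, the bound (5) holds for all class proportions $\pi$ simultaneously.*

*Proof.* Given the labels, the examples are independent draws from the class-conditional laws. Apply Theorem 1 and average over the labels. ∎

## 6 CONCLUSIONS

The certificates of P2L-ES do not need identically distributed data. Under independence alone, the optimal i.i.d. levels remain valid for the sources of the uncompressed examples, and an observable factor transfers them to any other mixture. For the pooled risk, heterogeneity doubles the first-order cost of a pick in the worst case.

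Some questions remain open. We proved the correction in (7) optimal for one example per source, but not the divergence factor in (5) for every intermediate assignment. Our results also keep the budget fixed in advance, and they do not cover inputs chosen in response to earlier outputs, as in Bayesian optimisation.

# Appendix

## A ADDITIONAL MATERIAL FOR SECTION 2

We verify the three bounds on $\beta$ stated in Section 2.2. Let $n(t)=|\{i:U_i>t\}|$ and

$$Z(t)=\frac1N\sum_{r=1}^N\frac{\binom{n(t)}r}{\binom Nr}(1-t)^{-r},\qquad 0\le t<1.$$

This is an average of products of the independent martingales $\mathbf 1\{U_i>t\}/(1-t)$, so it is a nonnegative martingale with mean one.

If $U_{(k+1)}>\varepsilon_k$, then $n(\varepsilon_k)\ge N-k$. Using $\binom{N-k}r/\binom Nr=\binom{N-r}k/\binom Nk$, we obtain

$$Z(\varepsilon_k)\ge\frac1N\sum_{j=k}^{N-1}\frac{\binom jk}{\binom Nk}(1-\varepsilon_k)^{j-N}. \tag{A.1}$$

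For the second choice of levels the right-hand side equals $1/\delta$, and the maximal inequality gives $\beta\le\delta$.

For the first choice, the term $\binom jk\binom Nk^{-1}(1-\varepsilon_k)^{j-N}$ equals one at $j=N$. It is nonincreasing for $j\ge N$ because $\varepsilon_k\ge k/N$. The second summand of (2) is therefore at most $\delta/2$. Hence the right-hand side of (A.1) is at least $(2-\delta)/\delta$, and $\beta\le\delta/(2-\delta)$.

The third choice follows, as noted by Calafiore (2026), from the inequality of Massart (1990): the empirical distribution function $\hat F$ of the $U_i$ satisfies $\mathbb P\{\sup_u(u-\hat F(u))>t\}\le e^{-2Nt^2}$ whenever the right-hand side is at most $1/2$.

## B ADDITIONAL MATERIAL FOR SECTION 3

### B.1 Proof of Proposition 1

Let $z_i=(i,y_i)$, where the $y_i$ are independent, equal to $0$ with probability $1/2$, and otherwise uniform on $(0,1]$. The learner predicts the stored label at each picked input and predicts $0$ elsewhere. An example is inappropriate when its label differs from the prediction. Order examples lexicographically on either side of $\mathtt{Stop}$, and take $M=N$.

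The algorithm picks exactly the examples with nonzero labels, so $K\sim\mathrm{Bin}(N,1/2)$. The risk is $1$ at picked inputs and $1/2$ elsewhere. Thus $\bar R(h)=1/2+K/(2N)$. With probability tending to one, $0.4N\le K\le0.6N$, and then $\bar R(h)\ge0.7$.

Now suppose $k\le0.6N$ and $\varepsilon\ge0.7$, and put $r=\lfloor N/20\rfloor$. For large $N$, the term $j=N-r$ of (2) alone equals

$$\frac\delta{2N}\frac{\binom{N-k}r}{\binom Nr}(1-\varepsilon)^{-r}\ge\frac\delta{2N}\Big(\frac{0.35}{0.3}\Big)^r>1.$$

So $\bar\varepsilon(k,\delta)<0.7$ for all such $k$, which proves the claim. ∎

### B.2 Proof of Theorem 1

The argument has three steps. We first turn a run of P2L-ES into an inequality for separately concave functions. We then construct a function of this kind. Finally, we evaluate it at the start and at the end of the run.

Call a Borel function $W:[0,\infty)^N\to[0,\infty)$ a *potential* if it is nondecreasing and concave in each coordinate separately. Applying Jensen's inequality to one coordinate at a time gives

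$$\mathbb EW(Y)\le W(x)\quad\text{whenever }Y_1,\dots,Y_N\ge0\text{ are independent and }\mathbb EY_i\le x_i. \tag{B.1}$$

#### Step 1: the weights of a run

Let the *history* record the indices and values of the picks so far, and whether $\mathtt{Stop}$ has been selected. For each unpicked index $i$ we maintain a set $C_i$, initially $\mathcal Z$.

In a round with hypothesis $h$, let $\prec$ order the pairs $(z,i)$ first by $\le_h$ and then by index. The sets are updated as follows.

- If $j$ is picked, intersect every other $C_i$ with $\{z:(z,i)\prec(z_j,j)\}$.
- If $\mathtt{Stop}$ is selected, intersect every $C_i$ with $\{z:z\le_h\mathtt{Stop}\}$.

Given the picked index and value, if there is one, each outcome imposes a separate constraint on each remaining example. By induction and Fubini's theorem, the following property therefore holds after every round.

**(P)** Given the history, the unpicked examples are independent, and $z_i$ has law $P_{g(i)}(\cdot\mid C_i)$. The mass $s_i=P_{g(i)}(C_i)$ is almost surely positive.

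Give index $i$ the weight $1/s_i$ if it is unpicked, and $0$ otherwise. Let $X$ be the vector of weights when the run ends. For the final hypothesis $h$ and each unpicked $i$, put

$$s_i'=P_{g(i)}\big(C_i\cap\{z:z\le_h\mathtt{Stop}\}\big)\le1-R_{g(i)}(h). \tag{B.2}$$

Let $X_i'=1/s_i'$ for $i\in B$, which is almost surely finite, and let $X_i'=0$ for $i\notin B$.

**Lemma 1.** *Every potential satisfies $\mathbb EW(X')\le\mathbb EW(X)\le W(1,\dots,1)$.*

*Proof.* Given the final history, (P) shows that the $X_i'$ are independent with means at most $X_i$. The first inequality follows from (B.1).

For the second, it suffices to show that one round does not increase the conditional expectation of $W$. Fix the history before the round. Let $x$ be the current weights and $x^+$ the weights after the round. All indices below are unpicked.

*Real-valued scores.* Let $Q$ be the average of the conditional laws of the pairs $w_i=(z_i,i)$. Define

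$$\xi_i=\begin{cases}1+Q\{w:w\preceq w_i\}&\text{if }z_i\text{ is inappropriate},\\0&\text{otherwise.}\end{cases}$$

These scores are independent and lie in $[0,2]$. We claim that, almost surely, the positive scores are distinct and ordered as the $w_i$ are.

To see this, draw $\omega_0,\dots,\omega_n$ independently from $Q$, and for $1\le b\le n$ let

$$E_b=\{\omega_0\prec\omega_b,\ Q((\omega_0,\omega_b])=0\}.$$

On $E_b\cap E_c$ with $b\ne c$, one of $\omega_b,\omega_c$ lies in the null interval determined by the other. The events are thus almost surely disjoint, so $n\,\mathbb P(E_1)\le1$ for all $n$, and $\mathbb P(E_1)=0$. For $i\ne j$ the law of $(w_i,w_j)$ is absolutely continuous with respect to $Q\otimes Q$, which proves the claim.

Let $\Phi_i$ be the distribution function of $\xi_i$, and let $\tau=\max_i\xi_i$. If $\tau=0$, the run stops and $x_i^+=x_i/\Phi_i(0)$. If $\tau>0$, the unique maximiser $j$ is picked. Then $x_j^+=0$ and, almost surely, $x_i^+=x_i/\Phi_i(\tau-)$ for $i\ne j$.

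*Lowering a threshold.* Let $t$ decrease along the grid $2,\,2-2^{-r},\dots,0$, and put

$$Y_i(t)=x_i\,\mathbf 1\{\xi_i\le t\}/\Phi_i(t),$$

with $0/0=0$. Previously picked coordinates stay at zero. Then $Y(2)=x$. Given the indicators revealed so far, the next values of the $Y_i$ are independent, with means at most their current values. By (B.1), $W(Y(t))$ is a supermartingale.

Let $\tau_r$ be the first grid point at which some indicator vanishes, or $0$ if there is none. Optional stopping gives $\mathbb EW(Y(\tau_r))\le W(x)$.

If $\tau=0$, then $Y(\tau_r)=x^+$. If $\tau>0$, then $\max_{i\ne j}\xi_i\le\tau_r<\tau$ for all large $r$, and so $Y(\tau_r)\ge x^+$ coordinatewise. Monotonicity of $W$ and Fatou's lemma yield $\mathbb EW(x^+)\le W(x)$. ∎

#### Step 2: an exact potential

For $y\in\mathbb R^n$, let $\Sigma y$ be the sum of its coordinates. Let $S_m(y)$ be the sum of its $m$ largest coordinates, with $S_0=0$. Write $y^-$ for $y$ with one smallest coordinate deleted.

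For $t\ge0$, let $y^t=y\vee\ell$ (the coordinatewise maximum), where the *height* $\ell\ge\min_i y_i$ is determined by

$$\sum_i(\ell-y_i)_+=t.$$

Thus $y^t$ is obtained by raising the smallest coordinates until the sum has grown by $t$.

Fix nonincreasing $C^1$ functions $\psi_1,\dots,\psi_N:\mathbb R\to[0,1]$ with bounded derivatives. Define symmetric functions $F_n:\mathbb R^n\to[0,1]$ by $F_0=1$ and

$$F_n(y)=\int_0^\infty e^{-t}\,\psi_n(\Sigma y+t)\,F_{n-1}\big((y^t)^-\big)\,dt. \tag{B.3}$$

**Lemma 2.** *For $1\le m<n$ and $\sigma=\Sigma y+t$,*

$$S_m\big((y^t)^-\big)=\max_{0\le j\le m}\frac{(n-m)S_j(y)+(m-j)\sigma}{n-j}. \tag{B.4}$$

*Moreover, if $S_m(y)\ge S_m(y')$ for all $m\le n$, then $F_n(y)\le F_n(y')$.*

*Proof.* Since $m<n$, deleting a smallest coordinate does not change $S_m$. The sequence $j\mapsto S_j(y^t)$ is concave, dominates $S_j(y)$, and equals $\sigma$ at $j=n$. This gives "$\ge$" in (B.4).

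Let $p$ be the number of coordinates of $y$ strictly above the height. Those coordinates are unchanged in $y^t$, and all the others are equal. Hence equality holds at $j=\min(m,p)$.

The right-hand side of (B.4) is nondecreasing in $\sigma$ and in each $S_j(y)$. Since $\psi_n$ is nonincreasing, the last assertion follows from (B.3) by induction on $n$. ∎

The next lemma is the core of the proof.

**Lemma 3.** *For $n\ge1$, the function $F_n$ is $C^1$ with bounded gradient, and*

$$H_n(y)=-e^{-y_1}\,\partial_1F_n(y)$$

*is nonnegative and nonincreasing in $y_1$.*

*Proof.* We use induction on $n$. Write $y=(y_1,v)$ with $v=(y_2,\dots,y_n)$. For $n=1$ the function $F_0$ is constant, so every term below involving its derivative is absent, and the same argument gives the base case.

*The derivative.* For fixed $t$, the map $y\mapsto y^t$ is monotone and commutes with adding a constant to all coordinates. It is therefore 1-Lipschitz in the supremum norm.

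For fixed $y$, the height $\ell$ differs from every $y_i$ for all but finitely many $t$. For such $t$, put

$$a(\ell)=|\{i:y_i<\ell\}|\ge1,\qquad b(\ell)=|\{i\ge2:y_i<\ell\}|.$$

The map $y\mapsto F_{n-1}((y^t)^-)$ is then $C^1$ near $y$, and

$$\frac{\partial}{\partial y_1}F_{n-1}\big((y^t)^-\big)=\frac{b(\ell)}{a(\ell)}\;\partial_1F_{n-1}\big(y_1\vee\ell,\ (v\vee\ell)^-\big). \tag{B.5}$$

There are two cases to check.

- If $y_1>\ell$, then $a=b$. A change in $y_1$ moves only the first coordinate of $y^t$, which is not the deleted one.
- If $y_1<\ell$, then $\partial\ell/\partial y_1=1/a$. After the deletion, $a-1=b$ coordinates equal $\ell$, and by symmetry they all have the same partial derivative. When $b\ge1$ the deleted coordinate may be taken from $v$. When $b=0$ both sides vanish.

By the Lipschitz bound and dominated convergence, we may differentiate (B.3) under the integral, and the derivative is bounded and continuous. By symmetry the same holds in every coordinate. Lemma 2 gives $H_n\ge0$.

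*Monotonicity.* Differentiating (B.3) produces two terms. In the term containing (B.5), substitute $dt=a(\ell)\,d\ell$ and use

$$\Sigma y+t=(y_1\vee\ell)+\Sigma(v\vee\ell).$$

In the term containing $\psi_n'$, substitute $\sigma=\Sigma y+t$. The result is

$$\begin{aligned}
e^{-\Sigma v}H_n(y)={}&\int_{\min v}^\infty b(\ell)\,e^{-\Sigma(v\vee\ell)}\,\psi_n\big(\Sigma(y\vee\ell)\big)\,H_{n-1}\big(y_1\vee\ell,(v\vee\ell)^-\big)\,d\ell\\
&+\int_{\Sigma y}^\infty e^{-\sigma}\,|\psi_n'(\sigma)|\,F_{n-1}\big((y^{\sigma-\Sigma y})^-\big)\,d\sigma .
\end{aligned} \tag{B.6}$$

Now increase $y_1$ with $v$ fixed.

In the first integral, only the factors $\psi_n$ and $H_{n-1}$ depend on $y_1$. Both are nonnegative and nonincreasing in $y_1$, the latter by the induction hypothesis.

In the second integral, the integrand is nonnegative and the domain shrinks. For each remaining $\sigma$, every $S_j(y)$ is nondecreasing in $y_1$. By (B.4) with $\sigma$ fixed, so is every $S_m((y^{\sigma-\Sigma y})^-)$. Lemma 2 then shows that the factor $F_{n-1}$ does not increase.

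Both integrals are therefore nonincreasing in $y_1$. ∎

For $x\in[0,\infty)^N$ with exactly $n$ positive coordinates, define

$$W(x)=1-F_n\big((\log x_i)_{i:\,x_i>0}\big).$$

**Lemma 4.** *The function $W$ is a potential, and*

$$W(1,\dots,1)=1-\mathbb E\prod_{k=0}^{N-1}\psi_{N-k}\Big(-(N-k)\log\big(1-U_{(k+1)}\big)\Big). \tag{B.7}$$

*Proof.* The function $W$ is Borel and takes values in $[0,1]$. By symmetry it suffices to consider the first coordinate. For $x_1>0$, the derivative $\partial W/\partial x_1$ equals $H_n$ evaluated at the logarithms of the positive coordinates. By Lemma 3, $W$ is nondecreasing and concave in $x_1$ on $(0,\infty)$.

Since $S_m((y^t)^-)\ge S_m(y^-)$ for all $m<n$, Lemma 2 and (B.3) give $F_n(y)\le F_{n-1}(y^-)$. When $x_1$ is the smallest positive coordinate, this says that $W(x)\ge W(0,x_2,\dots,x_N)$. The value at $x_1=0$ is thus at most the right limit there. So both monotonicity and concavity extend to $[0,\infty)$.

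If all $n$ coordinates of $y$ equal $\ell$, then all coordinates of $y^t$ equal $\ell+t/n$. Iterating (B.3) from $y=0$ gives

$$F_N(0)=\mathbb E\prod_{k=0}^{N-1}\psi_{N-k}\big((N-k)\ell_k\big),\qquad \ell_k=\sum_{j=0}^k\frac{\zeta_j}{N-j},$$

where the $\zeta_j$ are independent standard exponential variables. By the representation of Rényi (1953), $(\ell_0,\dots,\ell_{N-1})$ is distributed as the order statistics of $N$ standard exponentials, that is, as $(-\log(1-U_{(k+1)}))_{k<N}$. ∎

#### Step 3: the certificate

*Proof of Theorem 1.* Fix $\eta>0$ and choose the functions $\psi_{N-k}$, for $k<N$, as follows. If $\varepsilon_k=1$, take $\psi_{N-k}\equiv1$. Otherwise put

$$c_k=-(N-k)\log(1-\varepsilon_k),$$

and take $\psi_{N-k}$ equal to $1$ on $(-\infty,c_k-\eta]$ and equal to $0$ on $[c_k,\infty)$.

Suppose (4) fails. Then $K<N$ and $\varepsilon_K<1$. The vector $X'$ has exactly $N-K$ positive coordinates, and (B.2) gives

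$$\sum_{i\in B}\log X_i'\ge-\sum_{i\in B}\log\big(1-R_{g(i)}(h)\big)>c_K.$$

The integrand in (B.3) then vanishes identically, so $W(X')=1$. By Lemmas 1 and 4,

$$\mathbb P\{(4)\text{ fails}\}\le\mathbb EW(X')\le W(1,\dots,1).$$

The order statistics have no atoms, so (B.7) tends to $\beta(\varepsilon)$ as $\eta\downarrow0$. This proves (4).

It remains to deduce (5), which is trivial if the divergence is infinite. Otherwise, the weighted arithmetic–geometric mean inequality gives

$$1-R_\pi(h)\ge\sum_{s:\hat\pi_s>0}\hat\pi_s\,\frac{\pi_s(1-R_s(h))}{\hat\pi_s}\ge e^{-\mathrm{KL}(\hat\pi\|\pi)}\prod_{s:\hat\pi_s>0}\big(1-R_s(h)\big)^{\hat\pi_s}.$$

By (4), the last product is at least $1-\varepsilon_K$. ∎

### B.3 Proof of Proposition 2

The upper bounds in (i) and (ii) follow from Theorem 1. For the lower bounds, let $z_i=(g(i),U_i)$ with independent uniform $U_i$, and take $M=N$. On either side of $\mathtt{Stop}$, rank a point $(s,u)$ higher when $u$ is smaller, breaking ties by $s$.

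(i) Fix $\eta>0$ and put $u_k=\min\{1,\varepsilon_k+\eta\}$. After $k$ picks, let $(s,u)$ be inappropriate exactly when $u\le u_k$.

The algorithm picks examples in increasing order of $U_i$ and stops at the first $k$ with $U_{(k+1)}>u_k$. Such a $k<N$ exists with probability $\beta(u)$. In that case $K=k$, and every source has risk $u_K$. Since $u_K<1$, we have $u_K>\varepsilon_K$, so (5) fails at $\pi=\hat\pi$. Finally, $\beta(u)\to\beta(\varepsilon)$ as $\eta\downarrow0$.

(ii) Take $g(i)=i$, and additionally declare every point of an already picked source inappropriate. Those sources have no remaining examples, so the run is unchanged. With probability $\beta(u)$,

$$\bar R(h)=\frac KN+\Big(1-\frac KN\Big)u_K>\frac KN+\Big(1-\frac KN\Big)\varepsilon_K,$$

and (7) fails. Again let $\eta\downarrow0$.

(iii) Use the construction of (ii) with $u_j=1$ for $j<k$ and $u_k=0$. Almost surely $K=k$ and $\bar R(h)=k/N>\eta_k$. ∎

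## C ADDITIONAL MATERIAL FOR SECTION 4

### C.1 Proof of Theorem 2

We keep the notation of Step 1 in Appendix B.2 and begin with an elementary inequality.

**Lemma 5.** *Let $r\in[0,1)$, $o=r/(1-r)$, $u\in[0,1]$ and $a>0$. Then*

$$(r-u^2)_+\le\Big((1-u)^2+\frac a2\Big)\frac{\log(1+ao)}a.$$

*Proof.* The identity $(1-u)^2r-(r-u^2)(1-r)=(r-u)^2$ shows that $(r-u^2)_+\le(1-u)^2o$. Also $(r-u^2)_+\le1$. Hence

$$(r-u^2)_+\,(1+ao/2)\le\big((1-u)^2+a/2\big)\,o.$$

The claim follows from $\log(1+x)\ge x/(1+x/2)$ for $x\ge0$. ∎

*Proof of Theorem 2.* Let $m=|T|$ and let $A$ be the set of unpicked indices. For $i\in A$, put

$$r_i=1-s_i,\qquad o_i=r_i/s_i,\qquad p_i=1-s_i'/s_i.$$

*The picks.* Choose $a\in(0,1)$ with $a/(1-a)=\sqrt{\lambda/M}$. The function $W(x)=\prod_i(1-a+ax_i)$ is a potential, so Lemma 1 gives

$$\mathbb E\Big[(1-a)^m\prod_{i\in A}(1+ao_i)\Big]\le1.$$

By Markov's inequality, with probability at least $1-\delta/2$,

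$$\frac1a\sum_{i\in A}\log(1+ao_i)\le m^+:=\frac{-m\log(1-a)+\lambda}a. \tag{C.1}$$

Note that $m^+\ge m$. The inequality $-\log(1-a)\le a(1-a/2)/(1-a)$, together with $m\le M$, gives

$$\Big(1+\frac a2\Big)m^+-m\le\frac{Ma}{1-a}+\frac\lambda a+\frac\lambda2=2\sqrt{M\lambda}+\frac32\lambda. \tag{C.2}$$

*The final check.* By (P), given the final history, $V$ is a sum of independent Bernoulli variables with total mean $\mu=\sum_{i\in A}p_i$. The Chernoff bound gives $V\ge\mu-\sqrt{2\mu\lambda}$ with probability at least $1-\delta/2$. Solving for $\mu$ yields

$$\mu\le V+\sqrt{2V\lambda}+2\lambda. \tag{C.3}$$

*Combining the two.* Suppose (C.1) and (C.3) both hold. For $i\in A$ and any $u\in[0,1]$, (B.2) implies

$$R_{g(i)}(h)\le p_i+(1-p_i)r_i\le u^2+(1-u^2)p_i+(r_i-u^2)_+.$$

Bound the risk by $1$ at each of the $m$ picked indices. Summing over all indices and applying Lemma 5 and (C.1)–(C.3), we obtain

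$$\begin{aligned}
N\bar R(h)&\le m+u^2(N-m)+(1-u^2)\mu+\Big((1-u)^2+\frac a2\Big)m^+\\
&\le m+V+u^2(N-m-V)+(1-u)^2m+2\sqrt{M\lambda}+\sqrt{2V\lambda}+\frac72\lambda .
\end{aligned}$$

This holds for all $u\in[0,1]$ on the same event, so we may take $u=m/(N-V)$. The first four terms then sum to

$$m+V+\frac{m(N-m-V)}{N-V}=\Gamma(m,V),$$

which proves (8). ∎

### C.2 Proof of Proposition 3

Let $z_i=(i,U_i)$ with independent uniform $U_i$, and put $n=N-v$. Call the first $n$ sources good and the other $v$ bad.

While fewer than $m$ examples have been picked, declare every point inappropriate. Rank good sources above bad ones, and within each group rank smaller values of $u$ higher. With $M=m$, the algorithm picks the $m$ smallest of $U_1,\dots,U_n$. Let $\theta$ be the largest picked value.

Let the final hypothesis be inappropriate on all bad sources, on all picked sources, and elsewhere exactly when $u\le\theta$. Almost surely $|T|=m$ and $V=v$, and

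$$N\bar R(h)=v+m+(n-m)\theta=\Gamma(m,v)+(n-m)\Big(\theta-\frac mn\Big).$$

Since $\theta\sim\mathrm{Beta}(m,n+1-m)$,

$$\mathbb E\Big(\theta-\frac mn\Big)^2=\frac{m(n+1-m)}{(n+1)^2(n+2)}+\frac{m^2}{n^2(n+1)^2}\le\frac{m}{(n+1)^2}\Big(1+\frac1n\Big)\le\frac m{n^2}.$$

Thus $\mathbb E\,(N\bar R(h)-\Gamma(m,v))^2\le m$. By Markov's inequality, the deviation exceeds $2\sqrt m$ in absolute value with probability at most $1/4$. ∎
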